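# Which Failures to Pay For: Expert Advice with Privately Known Ability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A career-concerned adviser privately knows both her forecast of a project and her ability to forecast. I find the cheapest confidential, nonnegative pay that supports efficient advice in a Gaussian model with unbounded ability, when she chooses her contract after forming her forecast. Suppose the project is not profitable ex ante and her material stake exceeds an explicit bound. Then the solution is a flat fee for safe advice and a menu of policies, each of which makes her whole on one interval of moderate losses and pays nothing otherwise. This mechanism minimizes the expected pay of all types at once and is essentially unique. If pay must not reward sabotage, and her payoff before pay increases with the return, the same conclusions hold for every prior mean, with floors that lapse after large losses. Among mechanisms with deterministic approval, each menu is asymptotically profit maximizing in its class as the organization's stake grows.

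## 1 Introduction

Two geologists each think that a well is just worth drilling. The first knows the basin and expects to be close to the mark. The second knows that she could be far off. Both worry about what a poor result will do to their names, but they worry about different results. An employer who wants both to speak up has to decide which failures to protect, without knowing which geologist it faces.

Lukyanov, Vlasova, and Ziskelevich (2025), henceforth LVZ, show that protection after failure is the cheapest way to encourage a career-concerned adviser. The marginal adviser fails more often than those who would have recommended the project anyway, so failure pay is well targeted. Their project has two outcomes and their adviser does not know her ability. They identify privately known ability as the more consequential of their two limitations, since it may reverse the distortion and may create a screening problem.

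This paper takes up both questions. With two outcomes, a contract's value to the adviser depends only on her probability of success, so her self-knowledge leaves nothing further to screen when she advises. I therefore let the return be continuous and information Gaussian. The adviser's type is then two-dimensional: a forecast and its precision. The organization can offer any confidential menu of nonnegative payment schedules, and the market's beliefs are determined in equilibrium.

The first result signs the distortion at the beliefs generated by efficient advice. If the project is unprofitable ex ante, recommending it signals ability, and the ablest marginal advisers are too bold. A flat fee for safe advice offsets this. Once that fee is paid, however, every marginal adviser is too cautious, whatever the distribution of ability. If the project at least breaks even ex ante, they are all too cautious from the start.

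The main theorem gives the cheapest correction when the project is not profitable ex ante and the adviser's material stake is above an explicit bound. The adviser declares a precision. The organization makes her whole if the loss falls in an interval attached to that declaration, and pays nothing after a success, a near miss, or a disaster. Higher declarations buy protection against smaller losses. Two moment equations determine each interval. No mechanism that supports efficient advice pays any positive-measure set of types less, and no single schedule does as well as the menu.

Selection pushes pay toward large losses, which confident advisers rarely suffer. Private ability limits this in two ways. Pay for large losses attracts imprecise advisers with slightly negative forecasts. Pay above the harm suffered attracts precise advisers who expect exactly that loss. The first constraint locates the interval, and the second fixes the payment on it.

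Two further theorems follow. If pay must not reward sabotage, and the adviser's payoff before pay is increasing, the optimal policies are floors with an exclusion for disasters, for every prior mean. And although these results take efficient advice as the target, the gain from any other mechanism in the same class with deterministic approval vanishes as the organization's stake grows.

### Related literature

The first related literature concerns careers. The adverse selection of the marginal project goes back to Holmström (1999). Holmström and Ricart i Costa (1986) derive wage floors from risk aversion. Prendergast and Stole (1996), Levy (2004), Ottaviani and Sørensen (2006), and Chen (2015) show how self-knowledge produces excessive boldness. Caruana and Celentani (2002) find that generous pay after poor results can offset the career concerns of privately informed managers. The cost advantage of failure pay is due to LVZ and, for subsidies, Meunier and Ponssard (2024). It parallels the steepness ranking of DeMarzo, Kremer, and Skrzypacz (2005). The contribution here is the least-cost mechanism when signalling and selection operate together and failure has a size.

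A second literature studies screening with an ex post signal (Riordan and Sappington 1988) under limited liability (Demougin and Garvie 1991; Gary-Bobo and Spiegel 2006). Danau and Vinella (2020) show, with one-dimensional types, that global incentive constraints change the optimal lottery. Gottlieb and Moreira (2022) give conditions under which limited liability makes menus useless, whereas menus are strictly valuable here. Two recent papers also have two-dimensional types. Cowgill (2026) screens a private forecast and a private stake, with a binary state and unrestricted transfers. Ramdas (2026) constructs truthful and admissible testing menus for an agent who knows a Gaussian mean and variance. My criterion is the cost of a given decision rule.

Third, the tools are classical. The lower bound is a Neyman–Pearson argument, and the two moment equations resemble those of an unbiased two-sided test (Lehmann and Romano 2005). Incentive compatibility uses the cut criterion of Karlin and Novikoff (1963). The sabotage constraint follows Innes (1990). The step that makes the two-dimensional problem solvable is to pair each confident adviser with a more precise marginal adviser for whom the Neyman–Pearson bound is tight.

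Section 2 presents the model and Section 3 signs the distortion. Section 4 contains the main theorem, Section 5 treats sabotage, and Section 6 frees the target. Section 7 gives an illustration and Section 8 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 Information

A project has return $y\sim N(-b,1)$, so it is unprofitable ex ante when $b>0$. The adviser's ability $a$ is independent of $y$ and has a strictly positive density on $(\underline a,\infty)$, where $\underline a\ge0$. She privately observes $a$ and a signal $\xi=y+\varepsilon/\sqrt a$, with $\varepsilon$ an independent standard normal. Her posterior is normal, with mean and precision

$$m=\frac{a\xi-b}{1+a},\qquad s=1+a .$$

Her *type* $q=(m,s)$ has a positive density on $\mathbb R\times(\underline s,\infty)$, where $\underline s=1+\underline a$. Write $f_q$ for her posterior density and $\mathbb E_q$ for expectation under it. Types with $m=0$ are *marginal*.

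### 2.2 Advice, outcomes, and payoffs

An approved project yields $Ky$ to the organization and $ky$ to the adviser, with $K,k>0$. The safe action yields zero to both. Advice is *efficient* if, almost surely, the project is approved exactly when $m>0$.

The adviser's productivity is $\theta(a)\in[0,1]$, where $\theta$ is nondecreasing and not constant. The market observes whether the project was approved and, if it was, its return. Messages and pay are confidential. If the market's posterior mean of $\theta$ is $r$, the adviser obtains career value $V(r)$. The function $V$ is strictly increasing, concave, and Lipschitz with constant $\gamma$. LVZ use $V(r)=\gamma r$. Pay enters both parties' payoffs linearly. As in LVZ, it is nonnegative and participation is slack.

### 2.3 Timing and equilibrium

The organization commits to a mechanism. The adviser learns her type and sends a message, or withholds the project. The message determines whether the project is approved and how she is paid. Pay can depend on $y$ only after approval.

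Anyone who gives safe advice takes the best-paid way of doing so. A mechanism is therefore a *safe fee* $\tau\ge0$ together with a *menu* $\mathcal M$ of measurable schedules $t:\mathbb R\to[0,\infty)$, from which she chooses when recommending the project. A recommending type $q$ expects pay

$$T(q)=\sup_{t\in\mathcal M}\mathbb E_q t .$$

In an equilibrium, her measurable and possibly mixed strategy is optimal given the market's beliefs, and those beliefs satisfy Bayes' rule. Approval lotteries would not help to support efficient advice, since they would almost never be used. Their exclusion matters only in Section 6.

## 3 Career concerns with self-knowledge

Let $\Phi$ and $\phi$ be the standard normal distribution and density. Under efficient advice, a project with return $y$ is recommended by an adviser of ability $a$ with probability

$$Q(y,a)=\Phi\!\left(y\sqrt a-\frac{b}{\sqrt a}\right).$$

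Reputations after return $y$ and after safe advice are thus

$$r(y)=\frac{\mathbb E[\theta\,Q(y,a)]}{\mathbb E[Q(y,a)]},\qquad 
r_S=\frac{\mathbb E[\theta\,\Phi(b\sqrt{1+1/a})]}{\mathbb E[\Phi(b\sqrt{1+1/a})]} .$$

Before pay, the adviser's gain from having recommended the project is the continuous function

$$u(y)=ky+V(r(y))-V(r_S).$$

Define

$$\tau^*=\max\{u(0),0\},\qquad w(y)=u(y)-\tau^*,\qquad d(x)=-w(-x)-w(x). \tag{1}$$

The number $\tau^*$ is the signalling premium on a project that exactly breaks even. Net of that premium, $d(x)$ is the amount by which a loss of size $x$ hurts more than a gain of size $x$ helps.

**Assumption 1 (Success dominance).** $b\ge0$ and $k\ge\gamma b/4$.

The restriction on $k$ is empty when the project breaks even ex ante.

**Proposition 1.** *(i) $u(0)$ has the sign of $b$. (ii) For every $b$, $d(x)>0$ for all $x>0$. (iii) Under Assumption 1, $w(y)$ has the sign of $y$.*

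At these beliefs, an unpaid marginal adviser's gain from recommending is

$$\mathbb E_{0,s}u=\tau^*-\int_0^\infty d(x)f_{0,s}(x)\,dx .$$

If $b\le0$, this is negative at every precision. If $b>0$, it tends to $\tau^*>0$ as $s\to\infty$, so the ablest advisers are too bold. Restraining them takes a safe fee of at least $\tau^*$. That fee leaves every marginal adviser with a strictly positive deficit.

## 4 Least-cost incentives and implementation

Maintain Assumption 1. For $0<\alpha<\beta<\infty$, the *band policy*

$$t(y)=-w(y)\,\mathbf 1\{-\beta\le y\le-\alpha\}$$

restores the adviser to her payoff from safe advice when the size of the loss lies in $[\alpha,\beta]$. Call a policy *balanced at $s$* if

$$\mathbb E_{0,s}[w+t]=0\qquad\text{and}\qquad \mathbb E_{0,s}[y^2(w+t)]=0. \tag{2}$$

The first equation makes the marginal adviser of precision $s$ indifferent. The second is the first-order condition for the policy not to attract marginal advisers of nearby precisions. For a band, (2) reads

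$$\int_\alpha^\beta |w(-x)|\,x^je^{-sx^2/2}dx=\int_0^\infty d(x)\,x^je^{-sx^2/2}dx,\qquad j=0,2. \tag{3}$$

**Lemma 1.** *Under Assumption 1, for each $s>\underline s$ exactly one band policy $t_s$ is balanced at $s$. Its endpoints $\alpha(s)$ and $\beta(s)$ are strictly decreasing in $s$.*

Let $\mathcal M^*=\{t_s:s>\underline s\}$ and

$$T^*(q)=\sup_{s>\underline s}\mathbb E_q t_s,\qquad 
C^*=\tau^*\,\mathbb P(m<0)+\mathbb E\big[T^*(q)\mathbf 1\{m>0\}\big]. \tag{4}$$

The cost $C^*$ is finite because $t_s\le|w|$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) The mechanism $(\tau^*,\mathcal M^*)$ has an equilibrium with efficient advice and expected pay $C^*$.*

*(ii) Every mechanism that has an equilibrium with efficient advice satisfies $\tau\ge\tau^*$ and $T(q)\ge T^*(q)$ for every type with $m>0$.*

*(iii) If such an equilibrium has expected pay $C^*$, then $\tau=\tau^*$, and almost every recommending type chooses a schedule that equals a policy in $\mathcal M^*$ almost everywhere.*

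In particular, a least-cost mechanism almost never pays after success. It pays after some failures even when $b>0$ and the ablest advisers have to be restrained.

To see the logic of (ii), fix a confident type $p=(m,\sigma)$ with $m>0$. Her favorite policy $t_s$ in $\mathcal M^*$ satisfies

$$\sigma m=(s-\sigma)\,\frac{\alpha(s)+\beta(s)}2 , \tag{5}$$

so she declares more precision than she has. Any efficient mechanism must cover the deficit of the marginal type $(0,s)$, and $p$ can take the schedule that does so. A unit of expected pay delivered to $(0,s)$ at return $y$ leaks $f_p(y)/f_{0,s}(y)$ to $p$. Equation (5) says that this ratio is lowest exactly on the band. Moreover, at the fee $\tau^*$, pay at $y<0$ cannot exceed $-w(y)$, or an adviser nearly certain of $y$ would recommend the project. Filling the band up to that ceiling therefore minimizes the leak.

The next result shows that the organization strictly gains from asking the adviser about herself.

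**Proposition 2.** *Under Assumption 1, the cheapest way to support efficient advice with a single schedule is the fee $\tau^*$ and the schedule $t^\circ(y)=d(-y)\mathbf 1\{y<0\}$. It satisfies $\mathbb E_q t^\circ>T^*(q)$ for every type with $m>0$.*

A single schedule must leave marginal advisers of all precisions indifferent, so it has to cover losses of every size. A menu concentrates each adviser's protection where few others can use it.

## 5 Protection that does not reward sabotage

Under a band policy, the adviser prefers a covered loss to a slightly smaller uncovered one. This matters if she can damage the project after approval. Call an equilibrium *sabotage-proof* if, under every schedule in the menu, her total payoff after approval is nondecreasing in $y$.

**Assumption 2 (Monotone stakes).** $u$ is strictly increasing.

Here $b$ may have either sign. Appendix A shows that Assumption 2 holds whenever

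$$k>\frac{\gamma\,\mathbb E\sqrt a}{\sqrt{2\pi}\,\min\{1/2,\ \mathbb E Q(0,a)\}} . \tag{6}$$

For $h,\beta\in(0,\infty)$, the *floor policy*

$$t(y)=[-h-w(y)]_+\,\mathbf 1\{y\ge-\beta\}$$

guarantees that the adviser falls at most $h$ below her payoff from safe advice, unless the loss exceeds $\beta$. It is insurance with a deductible and an exclusion.

**Theorem 2.** *Suppose Assumption 2 holds, with any $b\in\mathbb R$. For each $s>\underline s$, exactly one floor policy $t_s$ is balanced at $s$, and $h(s)$ and $\beta(s)$ are strictly decreasing. Define $\mathcal M^*$, $T^*$, and $C^*$ from these policies. Then statements (i)–(iii) of Theorem 1 hold with "equilibrium" replaced by "sabotage-proof equilibrium."*

An adviser who declares high ability obtains a small deductible but loses her cover after a modest loss. One who declares low ability has a larger deductible and a more distant exclusion. Every policy has an exclusion, so a menu of unconditional floors is never least-cost. If $b\ge0$, the policies pay only when $y<0$. If $b<0$, they may also pay after small gains that leave the adviser worse off than safe advice would have.

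## 6 The organization's target

LVZ show that an organization prefers to tolerate some caution in order to save on pay. With two-dimensional types, one might fear that this saving stays large even when mistakes are very costly. The bound in Theorem 1 relies on extremely precise advisers, who may be rare, and the organization could simply let them err. The next theorem rules this out.

Let $\Pi(K)$ be the supremum of the organization's expected profit over all mechanisms of Section 2.3 and all their equilibria, efficient or not.

**Theorem 3.** *Under Assumption 1, with the other primitives fixed,*

$$\Pi(K)=K\,\mathbb E[\max\{m,0\}]-C^*+o(1)\qquad\text{as }K\to\infty .$$

*Along any sequence of equilibria with $K_n\to\infty$ and profit $\Pi(K_n)-o(1)$, expected pay as a function of type converges in $L^1$ to its value under $(\tau^*,\mathcal M^*)$. Under Assumption 2, the same holds for sabotage-proof equilibria and the floor menu.*

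The error is additive. The entire gain from any other mechanism in the class tends to zero, while the wage bill $C^*$ stays fixed.

## 7 An illustration

Let $b=0$ and $V(r)=\gamma r$, the analogue of the symmetric benchmark in LVZ. There is no safe fee. With $P(x)=\mathbb E\Phi(x\sqrt a)$,

$$d(x)=\gamma\,\operatorname{Cov}\!\big(\theta,\Phi(x\sqrt a)\big)\,\frac{2P(x)-1}{P(x)(1-P(x))}.$$

Dividing one equation in (3) by the other shows that the band contains the loss size

$$x^*(s)=\left(\frac{\int_0^\infty x^2d(x)e^{-sx^2/2}dx}{\int_0^\infty d(x)e^{-sx^2/2}dx}\right)^{1/2},$$

which depends on neither $k$ nor $\gamma$. If $\mathbb E\sqrt a<\infty$, then $d(x)/x^2$ is bounded and has a positive limit at zero. Dominated convergence gives $\sqrt s\,x^*(s)\to\sqrt3$. A very able marginal adviser is therefore protected against a loss of about $1.7$ of her own posterior standard deviations.

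## 8 Conclusion

Under the conditions of Theorems 1 and 2, paying for failure survives privately known ability. The boldness that self-knowledge creates is met by a flat fee. The caution that remains is met by protection against moderate failures, and the adviser's own assessment of her ability determines which failures count as moderate.

Several limits remain. The adviser chooses after seeing her signal, and contracting with her earlier might be cheaper. The lower bounds use unbounded ability. The efficient equilibrium is shown to exist, but not to be the mechanism's only equilibrium. Finally, I have not solved the case $b<0$ without the sabotage constraint, or the exact profit-maximization problem at finite $K$.

## Appendix

### A Reputations

**Proof of Proposition 1.** (i) If $b>0$, then $Q(0,a)$ is strictly increasing in $a$ and $\Phi(b\sqrt{1+1/a})$ is strictly decreasing. Hence $r(0)>\mathbb E\theta>r_S$. Both inequalities are reversed if $b<0$ and are equalities if $b=0$.

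(ii) Suppose $X>Y>0$ are bounded functions of $a$, with $X+Y$ nonincreasing and $Y$ strictly decreasing. Under any distribution of $a$ equivalent to the prior,

$$\frac X{\mathbb EX}+\frac Y{\mathbb EY}=\frac{X+Y}{\mathbb EX}+\Big(\frac1{\mathbb EY}-\frac1{\mathbb EX}\Big)Y$$

is strictly decreasing. Its covariance with $\theta$ is negative, that is,

$$\frac{\mathbb E[\theta X]}{\mathbb EX}+\frac{\mathbb E[\theta Y]}{\mathbb EY}<2\,\mathbb E\theta. \tag{7}$$

Fix $x>0$, and note that

$$\partial_aQ(y,a)=\phi(b/\sqrt a)\,e^{by-ay^2/2}\,\frac{ay+b}{2a^{3/2}} . \tag{8}$$

*Case $b\le0$.* Use the prior, with $X=Q(x,\cdot)$ and $Y=Q(-x,\cdot)$. By (8), $Y$ is strictly decreasing, and $\partial_a(X+Y)$ has the sign of $ax\sinh(bx)+b\cosh(bx)\le0$. Thus (7) gives $r(x)+r(-x)<2\mathbb E\theta\le2r_S$.

*Case $b>0$.* Use the posterior after return $0$, under which $\theta$ has mean $r(0)$. Set

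$$X=e^{-bx}\frac{Q(x,a)}{Q(0,a)},\qquad Y=e^{bx}\frac{Q(-x,a)}{Q(0,a)} .$$

Let $O_a$ have density proportional to $e^{-(o+b)^2/2a}$ on $o>0$. This family increases with $a$ in the likelihood-ratio order. Expanding the square in $Q(y,a)=\int_0^\infty(2\pi a)^{-1/2}e^{-(o+b-ay)^2/2a}do$ gives

$$\frac{Q(y,a)}{Q(0,a)}=e^{by-ay^2/2}\,\mathbb E e^{yO_a}. \tag{9}$$

Hence $X>Y$, and $Y=e^{-ax^2/2}\mathbb Ee^{-xO_a}$ is strictly decreasing. By (8),

$$\partial_a\big[e^{-bx}Q(x,a)+e^{bx}Q(-x,a)\big]=2e^{-ax^2/2}\,\partial_aQ(0,a).$$

The bracket and $Q(0,a)$ both vanish as $a\downarrow0$. So $X+Y$ is the average of $2e^{-a'x^2/2}$ over $a'\in(0,a)$ under the positive measure $dQ(0,a')$, and it is bounded and decreasing. Thus (7) gives $r(x)+r(-x)<2r(0)$.

In both cases, since $V$ is concave and strictly increasing, $u(x)+u(-x)<2\tau^*$.

(iii) Here $\tau^*=u(0)$. Let $\psi=\log\Phi$. Then $0<-\psi''<1$, because $1+\psi''(z)$ is the variance of a standard normal truncated above at $z$. For $x>0$,

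$$\frac{Q(x,a)}{Q(0,a)}=2\Phi(x\sqrt a)\,e^{\zeta(a)},\qquad 
\zeta(a)=-\int_0^{x\sqrt a}\!\!\int_{-b/\sqrt a}^0\psi''(z+z')\,dz'\,dz\in[0,bx].$$

Start from the posterior after return $0$. Reweighting by $\Phi(x\sqrt a)$ strictly raises the mean of $\theta$. Then reweight by $e^{\ell\zeta}$, with $\ell$ running from $0$ to $1$. The mean changes at rate $\operatorname{Cov}(\theta,\zeta)\ge-bx/4$, because the two standard deviations are at most $1/2$ and $bx/2$. Hence $r(x)>r(0)-bx/4$, and Assumption 1 gives $w(x)>0$. Finally, $w(-x)=-w(x)-d(x)<0$. ∎

**Sufficiency of (6).** Since $0\le\partial_yQ\le\sqrt{a/2\pi}$, the function $r$ is differentiable, with $r'(y)=\operatorname{Cov}(\theta,\partial_y\log Q)$ under the posterior after $y$. There are three cases.

- If $y\ge0$, then $r'\ge-\mathbb E\partial_yQ/\mathbb EQ\ge-\mathbb E\sqrt a/(\sqrt{2\pi}\,\mathbb EQ(0,a))$.
- If $y<0<b$, then (9) shows that $\partial_y\log Q$ increases with $a$, so $r'\ge0$.
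- If $y<0$ and $b\le0$, use $0\le\psi'(z)-[-z]_+\le\sqrt{2/\pi}$. Then $\partial_y\log Q$ is the nondecreasing function $[b-ay]_+$ of $a$ plus a term in $[0,\sqrt{2a/\pi}]$. Since $Q$ decreases with $a$, the posterior mean of $\sqrt a$ is at most its prior mean. So $r'\ge-\sqrt{2/\pi}\,\mathbb E\sqrt a$.

Under (6), therefore, $\inf r'>-k/\gamma$, and $u$ is strictly increasing. ∎

### B Construction and implementation

The *band case* (Assumption 1) and the *floor case* (Assumption 2) are treated together. Write $\eta$ for $\alpha$ in the first and $h$ in the second. Allow $\eta\ge0$ and $\beta\in[0,\infty]$ for the moment, with an empty band paying zero. Set

$$W=w+t,\qquad Z(x)=W(x)+W(-x),\qquad M_j=\int_0^\infty x^jZ(x)f_{0,s}(x)\,dx .$$

A policy is balanced at $s$ when $M_0=M_2=0$. In the floor case, $w$ is an increasing bijection of $\mathbb R$ with $w(0)\le0$. Let $x_1=\eta$ for bands and $x_1=w^{-1}(\eta)$ for floors.

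**Lemma 2.** *If $\eta=0$, then $Z\ge0$ on $(0,\beta)$ and $Z<0$ beyond $\beta$. If $\eta>0$, then $Z>0$ on $(x_1,\beta)$ and $Z<0$ at almost every other $x>0$. A policy with $\eta>0$ and $\beta<\infty$ that is balanced at $s$ satisfies $M_4<0$ and $\mathbb E_{0,\sigma}W<0$ for all $\sigma\ne s$.*

*Proof.* For bands, $Z(x)=w(x)$ on $[\eta,\beta]$ and $Z=-d$ elsewhere. For floors,

$$Z(x)=\max\{-d(x),\ w(x)-\eta,\ w(-x)-\eta,\ -2\eta\}\quad\text{if }x\le\beta,$$

and $Z(x)\le\max\{-d(x),\,w(-x)-\eta\}<0$ if $x>\beta$. This gives the signs.

Balance forces $x_1<\beta$. Let $G$ be strictly convex, and let $L$ be the affine function that agrees with $G$ at $x_1^2$ and $\beta^2$. Then $Z(x)(G-L)(x^2)<0$ almost everywhere, while $Z(x)L(x^2)$ integrates to zero against $f_{0,s}$. So $\int_0^\infty Z(x)G(x^2)f_{0,s}(x)dx<0$. Take $G(z)=z^2$ and $G(z)=e^{(s-\sigma)z/2}$. ∎

Suppose $\eta>0$, $\beta<\infty$, and $M_0=0$. Then $x_1<\beta$ and $t(-\beta)>0$. For floors, the latter follows from $-w(-\beta)>w(\beta)>\eta$. The support of $t$ is an interval $J\subset[-\beta,\beta)$, equal to $[-\beta,-\eta]$ for bands and $[-\beta,w^{-1}(-\eta)]$ for floors.

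Let $\nu$ be the point mass at $-\eta$ for bands, and $f_{0,s}$ conditioned on $J$ for floors. In both cases $|y|<\beta$ holds $\nu$-almost surely. Direct differentiation gives constants $A,B>0$ such that, for every continuous $G$,

$$\partial_\eta\,\mathbb E_{0,s}[Gt]=-A\int G\,d\nu,\qquad \partial_\beta\,\mathbb E_{0,s}[Gt]=B\,G(-\beta). \tag{10}$$

Here $B=t(-\beta)f_{0,s}(\beta)$. For bands $A=t(-\eta)f_{0,s}(\eta)$, and for floors $A=\int_Jf_{0,s}$.

The next lemma contains Lemma 1 and the first claim of Theorem 2.

**Lemma 3.** *For each $s$ there is a unique balanced policy $t_s$ with $\eta>0$ and $\beta<\infty$. Its parameters are continuously differentiable, with $\eta'(s)<0$ and $\beta'(s)<0$. There is $c(s)>0$ such that, for every type $p$,*

$$\frac d{ds}\mathbb E_pt_s=c(s)\Big[\int R\,d\nu-R(-\beta)\Big],\qquad R=\frac{f_p}{f_{0,s}} . \tag{11}$$

*Proof.* At $\beta=\infty$, $M_0$ is continuous and strictly decreasing in $\eta$, from $\mathbb E_{0,s}[w]_+>0$ to $\mathbb E_{0,s}w<0$. Let $\bar\eta$ be its root.

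For $\eta\in[0,\bar\eta)$, $M_0$ is nondecreasing in $\beta$, negative at $0$, positive at $\infty$, and strictly increasing at any root. It therefore has a unique root $\beta(\eta)$. This root is continuous in $\eta$ and tends to $\infty$ as $\eta\uparrow\bar\eta$.

Along this curve, $Z$ changes sign from positive to negative at $\eta=0$, so $M_2<0$ there. It changes from negative to positive at $\bar\eta$, so $M_2>0$ there. In between, (10) gives

$$\frac{dM_2}{d\eta}=A\Big(\beta^2-\int y^2d\nu\Big)>0 .$$

This proves existence and uniqueness. The Jacobian of $(M_0,M_2)$ in $(\eta,\beta)$ is nonsingular by the same inequality, so the solution is $C^1$ in $s$.

At a balanced policy, $\partial_sM_0=0$ and $\partial_sM_2=-M_4/2$. Differentiating $M_0=0$ gives $A\eta'=B\beta'$. Call this common value $-c$. Differentiating $M_2=0$ gives

$$c\Big(\beta^2-\int y^2d\nu\Big)=-\frac{M_4}2>0 .$$

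So $c>0$. Equation (11) is (10) applied to $G=R$. ∎

**Lemma 4.** *Let $p=(m,\sigma)$ with $m>0$. Then $s\mapsto\mathbb E_pt_s$ attains its maximum, and every maximizer exceeds $\sigma$. At a maximizer, put $\lambda=R(-\beta)$ and $g=f_p-\lambda f_{0,s}$.*

*(a) In the band case, $g<0$ in the interior of $J$, $g>0$ off $J$, and (5) holds.*

*(b) In the floor case, $\int_Jg=0$. For some $y_1$ interior to $J$, $g<0$ on $(-\beta,y_1)$ and $g>0$ off $[-\beta,y_1]$.*

*Proof.* We have

$$\log\frac{R(y)}{R(-\beta)}=(y+\beta)\Big[\sigma m-\frac{(s-\sigma)(\beta-y)}2\Big]. \tag{12}$$

If $s\le\sigma$, this is positive for $|y|<\beta$, so the derivative (11) is positive.

Let $\beta_\infty=\lim_{s\to\infty}\beta(s)$. If $\beta_\infty=0$, then $0<\mathbb E_pt_s\le\int_{-\beta}^\beta|w|f_p\to0$.

If $\beta_\infty>0$, the derivative (11) is negative for all large $s$. When $J\subset(-\infty,0]$, this follows from (12) once $(s-\sigma)\beta_\infty>2\sigma m$. Otherwise the policy is a floor with $J\supset[-\beta_\infty,0]$. Then $\int R\,d\nu=\int_Jf_p/\int_Jf_{0,s}$ stays bounded, while $R(-\beta)\to\infty$.

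In either case the maximum is attained, and only at points $s>\sigma$ where $\int R\,d\nu=\lambda$. At such a point $R$ is strictly convex. For bands, $R-\lambda$ vanishes at both ends of $J$, which gives (a). For floors, $R-\lambda$ vanishes at $-\beta$ and has $\nu$-mean zero. It therefore takes both signs on $J$, and its second root is interior to $J$. This gives (b). ∎

**Proof of part (i) of Theorems 1 and 2.** Give the market the beliefs generated by efficient advice. The gain from recommending under $t_s$ is $W_s=w+t_s$. Let $y_0$ be the zero of $w$. Then $W_s\le0$ below $y_0$ and $W_s>0$ above it. The expectation $\mathbb E_{m,\sigma}W_s$ is a positive multiple of

$$\mathbb E_{0,\sigma}W_s+\mathbb E_{0,\sigma}\Big[W_s\big(e^{\sigma m(y-y_0)}-1\big)\Big].$$

By Lemma 2, the first term is nonpositive, and it is zero when $s=\sigma$. The second term has the sign of $m$. So a type with $m<0$ strictly prefers safe advice to every policy, and a type with $m>0$ strictly prefers $t_\sigma$ to safe advice.

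By Lemma 4, each type with $m>0$ has a best policy. Assign her the smallest maximizer, which is a measurable selection. Advice is then efficient, beliefs are correct, and expected pay is $C^*$. In the floor case, each $W_s$ is nondecreasing. ∎

### C Least cost

The lower bound is proved for sequences, so that it also serves for Theorem 3.

**Lemma 5.** *Take mechanisms with bounded fees $\tau_n$ and equilibria in which the probability of an inefficient decision tends to zero. In the floor case, let these equilibria be sabotage-proof. Along a subsequence, $\tau_n\to\tau$ and $T_n\to T$ locally uniformly, where $T$ is continuous and*

$$T(q)\le\tau-\mathbb E_qu\ \text{ if }m\le0,\quad\text{with equality if }m=0. \tag{13}$$

*Moreover, $\tau\ge\tau^*$, and $T(p)\ge T^*(p)$ for every $p$ with $m>0$.*

*Proof. Step 1: beliefs.* Let $\pi_n(q)$ be the approval probability, so that $\mathbb E|\pi_n-\mathbf 1\{m>0\}|\to0$. Pass to a subsequence along which $\tau_n\to\tau$ and $\pi_n\to\mathbf 1\{m>0\}$ almost everywhere. Refine it so that the probability of an inefficient decision given $y$ tends to zero for almost every $y$.

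By Bayes' rule, the equilibrium gains before pay satisfy $u_n\to u$ almost everywhere. Since $|u_n-u|\le2\gamma$, we have $\mathbb E_qu_n\to\mathbb E_qu$ for all $q$. For almost every $q$ and all large $n$, optimality gives

$$T_n(q)\le\tau_n-\mathbb E_qu_n\ \text{ if }m<0,\qquad T_n(q)\ge\tau_n-\mathbb E_qu_n\ \text{ if }m>0. \tag{14}$$

*Step 2: compactness.* Fix a compact set of types. Choose $q'$ that satisfies the first inequality in (14) and has lower precision than every type in the set. Then $f_q/f_{q'}$ is bounded uniformly over the set, so the $T_n$ are eventually uniformly bounded on it. The function

$$\sqrt{2\pi/s}\;e^{sm^2/2}\,T_n(m,s)=\sup_{t\in\mathcal M_n}\int t(y)\,e^{smy-sy^2/2}\,dy \tag{15}$$

is convex in $(sm,s)$. Locally uniformly bounded convex functions are locally equi-Lipschitz, so a diagonal subsequence converges locally uniformly. The inequalities (14) pass to the limit on dense sets, and continuity yields (13).

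Since $T\ge0$, we have $\tau\ge\lim_{s\to\infty}\mathbb E_{0,s}u=u(0)$. Together with $\tau\ge0$, this gives $\tau\ge\tau^*$.

Now fix $p$ with $m>0$, and take $s$, $J$, $\lambda$, and $g$ from Lemma 4.

*Step 3: bands.* The function $\chi=[-g]_+$ is continuous and supported on $J\subset(-\infty,0)$. As $S\to\infty$, $\int\chi(z)f_{z,S}(y)\,dz\to\chi(y)$ uniformly in $y$. Also, $f_p$ is bounded away from zero on $J$. So for each $\epsilon>0$ and all large $S$,

$$\lambda f_{0,s}(y)\le f_p(y)+\chi(y)\le(1+\epsilon)f_p(y)+\int\chi(z)f_{z,S}(y)\,dz\qquad\text{for all }y .$$

Multiply by $t\in\mathcal M_n$, integrate, take suprema, and let $n\to\infty$:

$$\lambda T(0,s)\le(1+\epsilon)T(p)+\int\chi(z)\,T(z,S)\,dz .$$

Apply (13), let $S\to\infty$, and then let $\epsilon\to0$:

$$\lambda(\tau-\mathbb E_{0,s}u)\le T(p)+\int\chi\,(\tau-u).$$

The band $t_s$ equals $\tau^*-u$ on $J$ and is balanced, so

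$$\lambda(\tau^*-\mathbb E_{0,s}u)=\lambda\,\mathbb E_{0,s}t_s=T^*(p)+\int\chi\,(\tau^*-u).$$

Subtracting gives $T(p)-T^*(p)\ge(\tau-\tau^*)(\lambda-\int\chi)$. This is nonnegative because $\chi\le\lambda f_{0,s}$.

*Step 4: floors.* By Lemma 4(b), every nondecreasing $G$ satisfies

$$\int_JGg=\int_J\big(G-G(y_1)\big)g\ge0 .$$

Apply this to $G=u_n+t$ for $t\in\mathcal M_n$, and use $tg\ge0$ off $J$:

$$\mathbb E_pt-\lambda\,\mathbb E_{0,s}t\ge\int_Jtg\ge-\int_Ju_ng .$$

Taking suprema and limits gives

$$T(p)\ge\lambda(\tau-\mathbb E_{0,s}u)-\int_Jug .$$

The floor $t_s$ vanishes off $J$ and makes $u+t_s$ constant on $J$. So the last display holds with equality for $(T^*,\tau^*)$. Hence $T(p)-T^*(p)\ge\lambda(\tau-\tau^*)\ge0$. ∎

**Proof of parts (ii) and (iii) of Theorems 1 and 2.** Part (ii) is Lemma 5 for a constant sequence.

For (iii), equality of expected pay and continuity force $\tau=\tau^*$ and $T=T^*$ on $\{m>0\}$. The convex function (15) is differentiable at almost every type $p$ with $m>0$. Fix such a type. Let $t$ be an optimal schedule for her in the given menu, and let $t_s$ be her best policy in $\mathcal M^*$.

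The integrals in (15) for $t$ and for $t_s$ are finite near $p$, hence smooth there. Both touch the convex function from below at $p$, so they have the same value and gradient. Thus

$$\mathbb E_p[(t-t_s)H]=0\quad\text{for every polynomial }H\text{ of degree at most two}. \tag{16}$$

For bands, (13) gives $\mathbb E_{z,S}t\le-\mathbb E_{z,S}w$ for $z<0$. Letting $S\to\infty$ at Lebesgue points of $t$ shows that $t\le-w=t_s$ almost everywhere on $J$. Off $J$, we have $t\ge0=t_s$. With $H(y)=(y+\alpha)(y+\beta)$, the integrand in (16) is nonnegative. So $t=t_s$ almost everywhere.

For floors, take $H(y)=(y+\beta)(y-y_2)$, where $y_2$ is the interior point of $J$ that makes $\int_JHf_p=0$. Put $G=u+t$. Since $u+t_s$ is constant on $J$, (16) becomes

$$\int_{\mathbb R\setminus J}tHf_p+\int_J\big(G-G(y_2)\big)Hf_p=0 .$$

Both integrands are nonnegative. Almost everywhere, therefore, $t-t_s$ is zero off $J$ and constant on $J$. Taking $H=1$ in (16) shows that the constant is zero. ∎

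**Proof of Proposition 2.** With a single schedule $t$, the equality in (13) says that

$$\int_0^\infty\big[t(x)+t(-x)-d(x)-2(\tau-\tau^*)\big]e^{-sx^2/2}dx=0\qquad\text{for all }s>\underline s .$$

By uniqueness of Laplace transforms, the bracket vanishes almost everywhere. Since $\tau\ge\tau^*$, it follows that $t(x)+t(-x)\ge d(x)$. A type $p$ with $m>0$ has $f_p(x)>f_p(-x)$ for $x>0$, so $\mathbb E_pt\ge\mathbb E_pt^\circ$.

The function $w+t^\circ$ is odd and has the sign of $y$, so $(\tau^*,t^\circ)$ supports efficient advice. Finally, take $s$ and $g$ from Lemma 4(a). We have $t^\circ<t_s$ on $J$, $t^\circ\ge t_s$ off $J$, and $\mathbb E_{0,s}t^\circ=\mathbb E_{0,s}t_s$. Hence

$$\mathbb E_pt^\circ-T^*(p)=\int(t^\circ-t_s)\,g>0 .\qquad∎$$

### D The organization's target

**Proof of Theorem 3.** An equilibrium with approval probability $\pi$ and expected pay $C$ yields profit

$$K\,\mathbb E[\max\{m,0\}]-K\Lambda-C,\qquad \Lambda=\mathbb E\big[|m|\,|\pi-\mathbf 1\{m>0\}|\big].$$

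Take $K_n\to\infty$ and equilibria with profit $\Pi(K_n)-o(1)$. Since $(\tau^*,\mathcal M^*)$ is available,

$$K_n\Lambda_n+C_n\le C^*+o(1). \tag{17}$$

So $\Lambda_n\to0$. Because $\mathbb P(m=0)=0$, the probability of an inefficient decision tends to zero. The probability of safe advice then has a positive limit, so (17) bounds $\tau_n$.

By Lemma 5, every subsequence has a further subsequence along which type-by-type pay $(1-\pi_n)\tau_n+\pi_nT_n$ converges almost everywhere. Its limit is at least

$$\tau^*\mathbf 1\{m<0\}+T^*\mathbf 1\{m>0\},$$

whose expectation is $C^*$. Fatou's lemma and (17) imply that the limit equals this function almost everywhere, that $C_n\to C^*$, and that $K_n\Lambda_n\to0$. Scheffé's lemma gives convergence in $L^1$. Since the first subsequence was arbitrary, these conclusions hold for the whole sequence. ∎
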